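# How Many Function Values Does a Gradient Cost under an Unknown Symmetry?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods in $\mathbb R^d$ usually lose a factor $d$ against first-order methods. Recent work shows that continuous symmetry reduces this loss where it makes the effective rank of the Hessian small. We show that no effective-rank condition is needed, and we determine what a symmetry saves when the algorithm does not know it. Suppose that the losses share an unknown symmetry group and that the orbit of the starting point has codimension $k$. The number of function values needed to supply $T$ gradients to a first-order method is $\Theta(\min\{dT,\,kT+\Gamma\})$. The one-time cost $\Gamma$ is $dk$ for translations, $d\min\{k^2,d\}$ for isometries, $d^2$ for reductive groups, and $d^3$ for general affine groups. For arbitrary smooth actions there is no saving. The isometric case rests on a geometric theorem: gradient methods never leave a subspace of dimension $4k^2+k$. Consequently, the guarantees of SGD and of accelerated methods carry over to ZO optimization with overhead $k$ in place of $d$, and the ambient dimension enters only additively.

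## 1 Introduction

ZO optimization trains a model from loss values alone, which makes it attractive when backpropagation is too expensive (Malladi et al., 2023). Its classical guarantees are worse than first-order guarantees by a factor equal to the dimension $d$ (Ghadimi & Lan, 2013; Nesterov & Spokoiny, 2017). It is therefore important to know which structural properties of a model remove this factor.

Anonymous (2027) proposes continuous parameter symmetry as such a property. That paper bounds the effective rank of the Hessian by the codimension of the symmetry orbit plus a nonstationarity term $\tau$, and it bounds the query complexity of ZO-SGD in terms of this sum. However, $\tau$ can be of order $d$. For the radial quartic studied there, whose orbits have codimension one, $\tau$ stays bounded outside the minimizing sphere only within distance $O(1/d)$ of it. This obstruction concerns one algorithm, and it leaves the underlying question open:

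> *What can a symmetry save for the best ZO algorithm, if the algorithm is not told the symmetry?*

We start from the first-order consequence of invariance. Each gradient is normal to an orbit, so it has only $k$ unknown coordinates once the normal space is known. The normal space is unknown and moves with the iterate, but it can be learned during optimization. Our contributions are as follows.

1. **The cost of gradients, up to absolute constants.** For every affine symmetry, $T$ gradients cost $(k+2)T$ function values plus a one-time term. We determine the order of this term for four classes of groups, with matching lower bounds against randomized algorithms that see exact values (Theorem 2). The only hypothesis on the orbits concerns the starting point.
2. **A dimension bound without a nonstationarity term.** For any group of isometries, gradient methods stay in a subspace of dimension at most $4k^2+k$, and the order $k^2$ is attained (Theorem 1).
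3. **Convergence guarantees with additive dimension dependence.** We obtain ZO guarantees for Polyak–Łojasiewicz (PL), strongly convex and nonconvex objectives in which $d$ does not multiply the condition number, the noise or the accuracy (Corollary 1).

## 2 Related Work

**ZO complexity and effective rank.** Without further structure, the factor $d$ is unavoidable, both for stochastic oracles (Duchi et al., 2015) and for exact values (Zhang et al., 2026; Dorn et al., 2026). Spectral assumptions on the Hessian weaken it (Yue et al., 2023; Malladi et al., 2023), and Anonymous (2027) derives such an assumption from symmetry. Our results apply even when the effective rank equals $d$ everywhere.

**Hidden subspaces and symmetry discovery.** The closest algorithmic work is by Cosson et al. (2022). For functions whose gradients lie in a fixed $k$-dimensional subspace, they run $T$ gradient steps with $kT+dk$ directional derivatives. This is essentially the upper bound in our translation case. For minimizing such functions, the term $dk$ can be avoided (Golovin et al., 2020). We treat curved orbits, for which no such fixed subspace exists. Invariance imposes linear equations on the generators of the group. Kayal (2012) used these to find the Lie algebra of a black-box polynomial, and they underlie work on network symmetries (Kunin et al., 2021; Zhao et al., 2026). Our two algorithms adapt the determinant potential of linear bandits (Abbasi-Yadkori et al., 2011) and the halving algorithm (Littlestone, 1988).

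**Reductions of group actions.** Reducing an isometric action to a subspace is classical (Gorodski et al., 2004). For compact groups, an $O(k^2)$ bound can be assembled from this reduction and a known rank inequality (Bredon, 1972; see also Gorodski & Lytchak, 2016). Theorem 1 also covers noncompact groups. Yaras et al. (2023) found related invariant subspaces in deep linear networks. Our lower bounds use the curve-selection argument of Kurdyka (1998) and homogeneous hypersurfaces of the kind studied by Fels & Kaup (2012).

## 3 Motivating Examples and Preliminaries

### 3.1 Motivating Examples

The following objectives all have orbits of codimension one, but they hide very different amounts of information.

**Example 1.** Let $f(\theta)=h(\|\theta-c\|^2)$ with $c\ne0$ unknown. The effective rank can be $d$. Yet along the line through $0$ and $c$, all gradients are parallel to that line. Gradient descent from $0$ therefore needs $d+1$ values for its first step and two for each later step.

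**Example 2.** Let $f(\theta)=h((\theta-c)^\top M(\theta-c))$ with $M\succ0$ also unknown. The orbits are ellipsoids, and successive gradients can span $\mathbb R^d$. The normal directions depend on order $d^2$ unknown numbers.

**Example 3.** Let $f(x,y,z)=z+x^\top y+C(x)$, where $x,y\in\mathbb R^m$ and $C$ is any cubic form. A translation of $x$ can be compensated by affine changes of $y$ and $z$, so every level set is an orbit of an affine group. The normal directions now depend on order $d^3$ unknown numbers.

### 3.2 Gradient Simulation under an Unknown Symmetry

We place the starting point at the origin and write $\bar x=(x,1)$. Let $G$ be a Lie group of invertible affine maps of $\mathbb R^d$. Its Lie algebra $\mathfrak g$ is a linear space of $d\times(d+1)$ matrices $A$, each representing the vector field $x\mapsto A\bar x$. Every $G$-invariant $C^1$ function $\ell$ satisfies

$$\langle A,\ \nabla\ell(x)\bar x^\top\rangle_F=\langle A\bar x,\nabla\ell(x)\rangle=0,\qquad A\in\mathfrak g.\tag{1}$$

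We call $G$ *reductive* if the linear parts of $\mathfrak g$ act completely reducibly on $\mathbb R^d$. Translation groups, isometry groups, reductive groups and affine groups form an increasing chain of classes.

**Definition 1 (Regularity).** A linear space $\mathfrak h$ of $d\times(d+1)$ matrices is *$(k,\kappa)$-regular at $x$* if there is a subspace $\mathcal T\subseteq\mathbb R^d$ of codimension at most $k$ such that every $v\in\mathcal T$ equals $A\bar x$ for some $A\in\mathfrak h$ with $\|A\|_F\le\kappa\|v\|$.

For $\mathfrak h=\mathfrak g$, this holds with some $\kappa$ exactly when the orbit of $x$ has codimension at most $k$. We also consider arbitrary smooth actions. For these, $\|A\|_F$ is replaced by the $C^1$ norm of the generator on the ball in the next assumption.

**Assumption 1.** The losses $\ell_1,\dots,\ell_T:\mathbb R^d\to\mathbb R$ are $C^1$ and $G$-invariant. On the ball of radius $\bar R=R+1$, their gradients are $L$-Lipschitz and have norm at most $L$. The algebra $\mathfrak g$ is $(k,\kappa)$-regular at the origin.

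We take $L,R,\kappa\ge1$. These constants affect the precision of our algorithms, but never the number of queries.

**Example 4 (Gauge symmetry).** Suppose that every loss depends on $W_V\in\mathbb R^{p\times h}$ and $W_O\in\mathbb R^{h\times p}$ only through $W_VW_O$, with $h\ge2p$. The gauge group $\mathrm{GL}(h)$ is reductive, and its generic orbits have codimension $p^2$. Its subgroup $\mathrm O(h)$ acts by isometries, with generic codimension $p(2p+1)$. Neither number depends on the width $h$.

A first-order method, the *client*, interacts with a *simulator* for $T$ rounds. In round $t$ the client chooses a loss $\ell_t$ and a point $\theta_t$ with $\|\theta_t\|\le R$, possibly depending on earlier answers. The simulator queries exact values of $\ell_1,\dots,\ell_t$ at points of its choice and answers with a vector $\hat g_t$. A *span client* always takes $\theta_t\in\operatorname{span}\{\hat g_1,\dots,\hat g_{t-1}\}$. SGD, momentum and Nesterov's method are span clients.

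**Definition 2 (Gradient complexity).** For a class $\mathcal C$ of groups, $Q_{\mathcal C}(d,k,T)$ is the least $Q$ with the following property. For all $L,R,\kappa$ and all $\varepsilon\in(0,1]$, some randomized simulator uses at most $Q$ function values and achieves

$$\mathbb P\big(\|\hat g_t-\nabla\ell_t(\theta_t)\|\le\varepsilon\ \text{ for all }t\le T\big)\ge2/3$$

for every $G\in\mathcal C$ and every span client satisfying Assumption 1. The simulator is Borel measurable and does not know $G$.

## 4 Main Theoretical Results

We first bound the dimension that a gradient method can explore. We then give two procedures for learning normal spaces, determine $Q_{\mathcal C}$, and derive convergence guarantees.

### 4.1 An Upper Bound on the Dimension Explored by Gradient Methods

**Theorem 1.** *Let $G$ be a Lie group of isometries of $\mathbb R^d$ whose orbit through the origin has codimension at most $k$. There is a linear subspace $\Sigma$ with*

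$$\dim\Sigma\le4k^2+k$$

*such that $\nabla\ell(x)\in\Sigma$ for every $x\in\Sigma$ and every $G$-invariant $C^1$ function $\ell$. For each even $k$, there is an action for which every such subspace has dimension at least $k^2/8$.*

*Proof.* The smallest such subspace has a symmetry algebra of rank at most $k$, and this rank bounds its dimension. The argument is in Appendix A.2. □

**Remark 1.** For $C^2$ losses, the Hessian at each point of $\Sigma$ preserves $\Sigma$. The block of the Hessian that a gradient method encounters thus has rank at most $4k^2+k$, however far the iterate is from stationarity. Isotropic ZO-SGD does not benefit, because its updates leave $\Sigma$.

### 4.2 The Query Complexity of Gradients

Suppose that round $t$ asks for $g_t=\nabla\ell_t(x_t)$, where $\|x_t\|\le R$. A *probe* along a unit vector $u$ is a forward difference that estimates $\langle g_t,u\rangle$ within a tolerance $\delta$. A round with $j$ probes costs $j+1$ values.

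Fix an unknown linear space $\mathfrak h$ of matrices, with orthogonal projector $\Pi$. Round $t$ is *consistent* if

$$\mathfrak h\text{ is }(k,\kappa)\text{-regular at }x_t\qquad\text{and}\qquad\|\Pi(g_t\bar x_t^\top)\|_F\le\delta.\tag{2}$$

A procedure *succeeds* if, within its budget, it estimates $g_t$ to accuracy $\varepsilon$ in every round before the first inconsistent one. Below, $k<d$ and $\rho\in(0,1)$.

**Proposition 1.** *Suppose that the procedure is given nested subspaces $S_t$ of dimension at most $s$, one per round, and that consistency also requires $x_t\in S_t$ and $\operatorname{dist}(g_t,S_t)\le\delta$. For a tolerance $\delta$ that is inverse polynomial in $d,T,L,R,\kappa,1/\varepsilon,1/\rho$, some procedure succeeds with probability at least $1-\rho$ using*

$$(k+2)T+4s^2(s+1)$$

*values and polynomially many linear-algebra operations.*

One may always take $S_t=\mathbb R^d$. By (2), the procedure also tolerates inverse-polynomial violations of the symmetry. The next procedure needs unrestricted computation, but it pays only one query for each unknown parameter of the symmetry.

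**Proposition 2.** *Suppose that $\Pi$ lies in a known semialgebraic set of orthogonal projectors of dimension at most $D$. For all sufficiently small $\delta$, some procedure succeeds with probability at least $1-\rho$ using $(k+2)T+D$ values.*

The proofs are in Appendices A.3 and A.4. We can now state the main result.

**Theorem 2.** *For all $T\ge1$, all $1\le k\le d$, and each class in Table 1,*

$$Q_{\mathcal C}(d,k,T)=\Theta\big(\min\{dT,\ kT+\Gamma_{\mathcal C}\}\big),\tag{3}$$

*with absolute constants. The upper bounds hold with any prescribed positive failure probability. Except in the row for isometries, they also hold for clients that are not span clients.*

Table 1: The one-time cost of not knowing the group. Here $s=\min\{4k^2+k,\,d\}$.

| Class $\mathcal C$ | One-time cost $\Gamma_{\mathcal C}$ | Values that suffice |
|---|---|---|
| Translations | $dk$ | $(k+2)T+dk$ |
| Isometries | $d\min\{k^2,d\}$ | $(k+3)T+11ds$ |
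| Reductive groups | $d^2$ | $(k+2)T+9d^2$ |
| Affine groups | $d^3$ | $(k+2)T+4d^2(d+1)$ |
| Smooth actions | $\infty$ | $(d+1)T$ |

*Proof.* The upper bounds combine Theorem 1 with Propositions 1 and 2 (Appendix A.5). For the lower bounds, we construct families whose gradients encode many real parameters, and show that an exact query removes at most one parameter (Appendix A.6). □

**Remark 2 (Computation).** The affine bound is attained by linear algebra alone. For isometries, linear algebra gives $(k+3)T+O(dk^2+k^6)$ values, so the optimal order is attained in this way whenever $d\ge k^4$.

### 4.3 Finite-Sample Convergence Guarantees

**Corollary 1.** *Let $f(\theta)=\mathbb E_\xi\mathcal L(\theta;\xi)$ and $f(0)-\inf f\le\Delta$. Suppose that the sample gradients are $L$-Lipschitz, have variance at most $\sigma^2$, and are bounded at the origin by a known constant. Suppose also that all sample losses are invariant under an unknown $G\in\mathcal C$ whose algebra is $(k,\kappa)$-regular at the origin. Then*

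$$(k+3)T+O(\Gamma_{\mathcal C})\tag{4}$$

*function values suffice to reach each of the following targets with probability at least $2/3$.*

1. *If $f$ is $\nu$-PL and $\epsilon_0\le\Delta$: a gap of at most $\epsilon_0$, with $T=O\big(\frac L\nu(1+\frac{\sigma^2}{\nu\epsilon_0})\log\frac{2\Delta}{\epsilon_0}\big)$.*
2. *If $f$ is $\nu$-strongly convex, $\sigma=0$ and $\epsilon_0\le\Delta$: a gap of at most $\epsilon_0$, with $T=O\big(\sqrt{L/\nu}\,\log\frac{2\Delta}{\epsilon_0}\big)$.*
3. *In general: a gradient norm of at most $\epsilon_0$, with $T=O(1+L\Delta\epsilon_0^{-2}+L\Delta\sigma^2\epsilon_0^{-4})$.*

The proof is in Appendix A.7.

**Remark 3 (Comparison).** Corollary 1 of Anonymous (2027) multiplies the first value of $T$ by $K+\tau+2$. There $K$ bounds the orbit codimension on a region that is assumed to contain all iterates. Our multiplier has no $\tau$ and uses the codimension at one point. In exchange, we need invariance of the sample losses, and we pay an additive term. For the second target without symmetry, $\Omega(d\min\{d,\sqrt{L/\nu}\})$ values are necessary at high accuracy (Dorn et al., 2026, Corollary 2.4). An unknown isometric symmetry with bounded $k$ lowers this to $O(d+\sqrt{L/\nu}\log(2\Delta/\epsilon_0))$.

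**Remark 4 (Scope of the lower bounds).** Theorem 2 is sharp for supplying gradients, and finding a minimizer may be cheaper. Some additive term is still necessary. By Lemma 5, minimizing $\|\theta-c\|^2$ to high accuracy, with $c\in[1,2]^d$ unknown, takes at least $d$ values although $k=1$.

## 5 Conclusion

For every affine symmetry, known or not, the amortized cost of a gradient is the orbit codimension plus a constant. The type of the group determines only a one-time cost, whose order Theorem 2 identifies for each class.

The results have limits. They give a gain only when $k\ll d$, which holds for wide factorizations but not for the known gauge groups of a full Transformer. The optimal query counts use very small finite-difference radii, the reductive bound uses unrestricted computation, and all our simulators need more memory than ZO-SGD. It remains open whether the costs $dk^2$ and $d^3$ are necessary for minimization itself.

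## A Theoretical Results

### A.1 Supporting Lemmas

If $u$ is uniform on the unit sphere of a space of dimension at most $d$, and $w\ne0$ lies in that space, then

$$\mathbb P(|\langle u,w\rangle|\le a)\le a\sqrt d/\|w\|.\tag{5}$$

This standard bound is proved in Anonymous (2027, Eq. 28). We also use cell decomposition, uniform finiteness and definable choice for semialgebraic families (van den Dries, 1998). Finally, a bounded semialgebraic set of dimension $D$ has a $\delta$-net of size $O(\delta^{-D})$ (Yomdin & Comte, 2004, Chapter 5).

**Lemma 1.** *Let a compact Lie group $K$ act orthogonally on $V$, with principal orbits of codimension $k$ and principal stabilizer $H$. Then $\operatorname{rank}K-\operatorname{rank}H\le k$.*

*Proof.* This is classical (Bredon, 1972, Chapter IV), and we recall the induction. If $V=0$, then $H=K$. Otherwise, a maximal torus has an invariant subspace of dimension one or two. A nonzero vector $v$ in it is fixed by a subtorus of codimension at most one, so $\operatorname{rank}K_v\ge\operatorname{rank}K-1$.

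By the slice theorem, $K_v$ acts on the normal space to the orbit at $v$ with the same principal stabilizer and the same $k$. This action fixes the line $\mathbb Rv$. On the orthogonal complement of that line, principal orbits have codimension $k-1$. Apply induction there. □

**Lemma 2.** *Let $\mathfrak h$ be $(k,\kappa)$-regular at the origin, with $k<d$, and let $\eta,\rho\in(0,1]$. There is $\kappa'=\kappa'(d,\kappa,R,\eta,\rho)$ with the following property. If $\|\theta\|\le R$ and $\tau$ is uniform on $[1-\eta,1]$, then $\mathfrak h$ is $(k,\kappa')$-regular at $\tau\theta$ with probability at least $1-\rho$.*

*Proof.* Let $A_1,\dots,A_m\in\mathfrak h$ be the minimum-norm preimages of an orthonormal basis of $\mathcal T$ under evaluation at the origin. Then $\|\sum_ic_iA_i\|_F\le\kappa\|c\|$. Let $F(\tau)$ be the matrix with columns $A_i(\tau\theta,1)$. The polynomial $p=\det F^\top F$ has degree at most $2d$ and satisfies $p(0)=1$.

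Put $\gamma=\rho\eta/(4d)$. With probability at least $1-\rho$, the point $\tau$ is at distance at least $\gamma$ from every complex root $r$ of $p$. Since $|r|\le1+|\tau-r|$,

$$p(\tau)=\prod_r\frac{|\tau-r|}{|r|}\ge(\gamma/2)^{2d}.$$

All singular values of $F(\tau)$ are at most $\kappa\bar R$, so the smallest is at least $(\gamma/(2\kappa\bar R))^d$. The range of $F(\tau)$ therefore satisfies Definition 1 with $\kappa'=\kappa(2\kappa\bar R/\gamma)^d$. □

**Lemma 3.** *The projectors onto Lie algebras of reductive groups on $\mathbb R^n$ lie in a semialgebraic set of orthogonal projectors of dimension at most $9n^2$.*

*Proof.* Take a Levi decomposition $\mathfrak g=\mathfrak s+\mathfrak r$. The semisimple algebra $\mathfrak s$ is generated by two elements $X,Y$ (Kuranishi, 1951). The linear parts of $\mathfrak r$ form the radical of a completely reducible matrix Lie algebra. Such a radical is central and consists of semisimple matrices (Jacobson, 1962, Chapter III).

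A generic real combination $Z$ of these commuting matrices separates their joint eigenvalues, so they are all real polynomials in $Z$. Hence $\mathfrak r$ is a subspace of

$$\{x\mapsto p(Z)x+b:\ \deg p<n,\ b\in\mathbb R^n\}.$$

It is therefore spanned by $2n$ elements, each specified by $2n$ coefficients. The projector onto $\mathfrak g$ is a semialgebraic function of $X,Y,Z$ and these coefficients. They comprise $2n(n+1)+5n^2\le9n^2$ real numbers, and semialgebraic maps do not increase dimension. □

**Lemma 4.** *Let $G$ be a group of isometries, let $\Sigma$ be as in Theorem 1, and let $s=\min\{4k^2+k,d\}$. Fix $\delta,\zeta,\rho\in(0,1)$. Using at most $T+ds$ probes, one can construct nested subspaces $S_0=\{0\},S_1,\dots,S_T$, one per round, with the following properties whenever $x_t\in S_{t-1}$ for all $t$. Always $\dim S_t\le s$ and $\|P_{\Sigma^\perp}P_{S_t}\|_{\mathrm{op}}\le\zeta$. With probability at least $1-\rho$, $\operatorname{dist}(g_t,S_t)\le\delta$ for all $t$.*

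*Proof.* Put $\beta=\delta\rho/(2T\sqrt d)$, and use probes of tolerance $\delta_0\le\beta/(4\sqrt d)$. In round $t$, write $S=S_{t-1}$. If $S=\mathbb R^d$, keep it. Otherwise, probe a uniform unit vector of $S^\perp$.

If the result is at most $\beta$ in absolute value, set $S_t=S$. By (5), this happens with probability at most $\rho/T$ when $\operatorname{dist}(g_t,S)>\delta$.

If the result is larger, probe all coordinates to obtain $g^\circ$ with $\|g^\circ-g_t\|\le\sqrt d\,\delta_0$, and set $S_t=S+\mathbb Rg^\circ$. Then $\operatorname{dist}(g_t,S_t)\le\delta$ and $\operatorname{dist}(g^\circ,S)\ge\beta/2$.

It remains to control the error $e=\|P_{\Sigma^\perp}P_S\|_{\mathrm{op}}$. Since $\nabla\ell_t(P_\Sigma x_t)\in\Sigma$, we have $\operatorname{dist}(g_t,\Sigma)\le LRe$. The new unit basis vector, which is proportional to $g^\circ-P_Sg^\circ$, is thus within

$$(2/\beta)\big(\sqrt d\,\delta_0+LRe+2Le\big)$$

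of $\Sigma$. So an enlargement replaces $e$ by at most $C(e+\delta_0)$, with $C$ independent of $\delta_0$ and of the instance.

Choose $\delta_0$ so small that $e\le\zeta$ through the first $s+1$ enlargements. When $e<1$, the projection $P_\Sigma$ is injective on $S$, so $\dim S\le s$. Hence at most $s$ enlargements occur. □

**Lemma 5.** *Let $\Phi:[0,1]^D\times\mathbb R^N\to\mathbb R$ be semialgebraic, and let $0\le Q\le D$. There is a constant $C$ with the following property. Suppose that a deterministic Borel algorithm adaptively observes $\Phi(\omega,z_1),\dots,\Phi(\omega,z_Q)$ and outputs $\hat\omega$. Then, for all $\varepsilon\in(0,1]$,*

$$\operatorname{vol}\{\omega:\|\hat\omega-\omega\|_\infty\le\varepsilon\}\le C\varepsilon^{D-Q}.$$

*Proof.* We use induction on $Q$, simultaneously for all $D$ and $\Phi$. The case $Q=0$ is immediate. Let $z$ be the first query and let $\varphi=\Phi(\cdot,z)$.

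Up to a null set, the cube splits into a bounded number of open pieces $\Omega$, semialgebraic jointly with $z$. On each piece $\varphi$ is $C^1$, and one of the following holds:

- $\varphi$ is constant;
- for some $i$, $|\partial_i\varphi|\ge\|\nabla\varphi\|/\sqrt D>0$, and $\omega\mapsto(\omega_{-i},\varphi(\omega))$ is injective.

To obtain injectivity, note that this map has finite fibers of bounded size where $\partial_i\varphi\ne0$, and split according to the order of $\omega_i$ within a fiber.

On a piece of the first kind, the first answer is known in advance. Induction bounds the successful volume by $C\varepsilon^{D-Q+1}$.

On a piece of the second kind, fix the first answer $a$ and write $\omega=\psi_{z,a}(\omega_{-i})$. Extend $\psi$ by zero where it is undefined. The rest of the algorithm estimates $\omega_{-i}\in[0,1]^{D-1}$ from $Q-1$ queries to the semialgebraic function

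$$\Phi'(\omega_{-i},(z,a,z'))=\Phi(\psi_{z,a}(\omega_{-i}),z').$$

By induction, its successful set has volume at most $C\varepsilon^{D-Q}$, uniformly in $z$ and $a$. A change of variables bounds the successful volume in $\Omega$ by

$$C\varepsilon^{D-Q}\int_{\varphi(\Omega)}\frac{da}{\gamma(a)},\qquad\gamma(a)=\inf\{|\partial_i\varphi(\omega)|:\omega\in\Omega,\ \varphi(\omega)=a\}.$$

For $\eta>0$, definable choice gives a curve $c(a)\in\Omega$ with $\varphi(c(a))=a$ and $|\partial_i\varphi(c(a))|\le\gamma(a)+\eta$. It can be chosen semialgebraic jointly in $(a,z,\eta)$. Each coordinate of $c$ then has a bounded number of monotone pieces with values in $[0,1]$. Hence $\int\|c'\|\le C$, uniformly in $z$ and $\eta$.

Differentiating $\varphi(c(a))=a$ gives $1\le\sqrt D\,(\gamma(a)+\eta)\|c'(a)\|$ for almost every $a$. Thus $\int da/(\gamma(a)+\eta)\le C\sqrt D$. Letting $\eta\downarrow0$ and summing over the pieces completes the induction. □

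### A.2 Proof of Theorem 1

Call a linear subspace *gradient-closed* if, at each of its points, it contains the gradient of every $G$-invariant $C^1$ function. Let $\Sigma$ be the intersection of all gradient-closed subspaces. It is the smallest one.

Let $W$ be the group of all isometries of $\Sigma$ that preserve the restrictions of the invariant functions. It is a closed subgroup of the Euclidean group of $\Sigma$. Its Lie algebra $\mathfrak w$ consists of the fields $X(x)=A_Xx+b_X$ on $\Sigma$, with $A_X$ skew, that are everywhere orthogonal to all invariant gradients.

**Consequences of minimality.** We record three facts.

(i) For $A\in\mathfrak g$, the field $x\mapsto P_\Sigma A\bar x$ on $\Sigma$ belongs to $\mathfrak w$, by (1). Hence $\{X(0):X\in\mathfrak w\}$ has codimension at most $k$ in $\Sigma$, and

$$\dim\Sigma\le k+\dim\mathfrak w.\tag{6}$$

(ii) If $X\in\mathfrak w$ and $X(0)=0$, then $X=0$. Indeed, gradients are equivariant under $e^{tA_X}$, so $\ker A_X$ is gradient-closed. It therefore equals $\Sigma$.

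(iii) The algebra $\mathfrak w$ contains no nonzero constant field $b$, since $\Sigma\cap b^\perp$ would be gradient-closed.

By (iii), we may identify $\mathfrak w$ with its algebra of linear parts. By (i) and (ii), outside a proper algebraic subset of $\Sigma$, the evaluation map $X\mapsto X(x)$ is injective and its image has codimension at most $k$. Call these points *generic*.

**A normal form.** Let $X_1,\dots,X_m$ be a basis of $\mathfrak w$ whose linear parts are orthonormal in the Frobenius inner product. Conjugation by $W$ preserves this inner product, so the function $\sum_i\|X_i(x)\|^2$ is $W$-invariant. Its set of minimizers has the form $p+V_1$, where $V_1=\bigcap_X\ker A_X$. This set is $W$-invariant, so $c_X:=X(p)$ lies in $V_1$ for every $X$.

Let $V$ be the orthogonal complement of $V_1$ in $\Sigma$. In coordinates $(u,v)\in V_1\oplus V$ centered at $p$,

$$X(u,v)=(c_X,\ A_Xv).$$

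Let $K\subseteq\mathrm{SO}(V)$ be the closure of the group generated by the maps $e^{A_X}$, and let $\mathfrak k$ be its Lie algebra. Conjugating $X$ by the flow of $Y\in\mathfrak w$ conjugates $A_X$ and leaves $c_X$ unchanged. By continuity, $\operatorname{Ad}(K)$ preserves both $\mathfrak w\subseteq\mathfrak k$ and the map $X\mapsto c_X$. In particular, $\mathfrak w$ is an ideal of $\mathfrak k$. Projecting the values of $\mathfrak w$ at a generic point to $V$ shows that principal $K$-orbits have codimension at most $k$.

**The rank bound.** Let $\mathfrak k_v$ denote the stabilizer algebra of $v\in V$. Principal points form a dense open set, and their stabilizers are conjugate. Hence the space

$$B=\{c_X:X\in\mathfrak w\cap\mathfrak k_v\}$$

is the same for all principal $v$.

If $c\in B$, then at every point $(u,v)$ with $v$ principal, the vector $(c,0)$ is the value of some field in $\mathfrak w$. It is therefore orthogonal to all invariant gradients there, and by continuity everywhere on $\Sigma$. Fact (iii) gives $B=0$. Now choose a generic point $(u,v)$ with $v$ principal. Every element of $\mathfrak w\cap\mathfrak k_v$ vanishes at this point, so $\mathfrak w\cap\mathfrak k_v=0$.

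Extend a Cartan subalgebra $\mathfrak t_v$ of $\mathfrak k_v$ to a Cartan subalgebra $\mathfrak t$ of $\mathfrak k$. Since $\mathfrak w$ is an ideal of a compact Lie algebra, $\mathfrak t\cap\mathfrak w$ is a Cartan subalgebra of $\mathfrak w$. It meets $\mathfrak t_v$ trivially, so Lemma 1 gives

$$\operatorname{rank}\mathfrak w\le\dim\mathfrak t-\dim\mathfrak t_v\le k.$$

By the classification of simple Lie algebras, a compact Lie algebra of rank $r$ has dimension at most $4r^2$. The largest ratio is $248/64$, attained by $E_8$. Equation (6) now gives $\dim\Sigma\le4k^2+k$.

For sharpness, the isometric family in Appendix A.6 has $k=2n$. The computation there shows that every gradient-closed subspace has dimension at least $n+n(n+1)/2\ge k^2/8$. □

### A.3 Proof of Proposition 1

Set

$$\alpha=\frac{\varepsilon\rho}{4T\sqrt d},\qquad\lambda=\min\Big\{\frac{\alpha^4}{64\kappa^4},\ \frac1{1+4TL^2\bar R^2}\Big\},\qquad\delta=\min\Big\{\frac{\alpha}{6\sqrt d},\ \frac{\sqrt\lambda}{3\bar R\sqrt{dT}}\Big\}.$$

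**The procedure.** It stores matrices $Y_j$ and the operator $M=\lambda I+\sum_jY_j\otimes Y_j$ on $\mathbb R^{d\times(d+1)}$. In round $t$, it forms the quadratic form

$$q(v)=\langle v\bar x_t^\top,\ M^{-1}(v\bar x_t^\top)\rangle_F.$$

Let $N$ be spanned by orthonormal eigenvectors for the $k$ smallest eigenvalues of $q$. The procedure probes these $k$ vectors and one uniform unit vector of $N^\perp$.

If the last probe is at most $\alpha$ in absolute value, the procedure *accepts* and returns its estimate of $P_Ng_t$. Otherwise it *rejects*. It then probes an orthonormal basis of $S_t$, obtaining $\tilde g\in S_t$ with $\|\tilde g-g_t\|\le2\sqrt d\,\delta$. It returns $\tilde g$ and stores $\tilde g\bar x_t^\top$.

**Accuracy.** If $\operatorname{dist}(g_t,N)>\varepsilon/2$, then by (5) the round is accepted with probability at most $4\alpha\sqrt d/\varepsilon=\rho/T$. Outside these events, all answers have error at most $\varepsilon$.

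**The number of rejections.** For $A\in\mathfrak h$, condition (2) gives $|\langle A,Y_j\rangle_F|\le3\sqrt d\,\bar R\delta\|A\|_F$. Hence $\langle A,MA\rangle_F\le2\lambda\|A\|_F^2$. For $v=A\bar x_t\in\mathcal T$ as in Definition 1, Cauchy–Schwarz yields

$$\|v\|^4=\langle A,v\bar x_t^\top\rangle_F^2\le\langle A,MA\rangle_F\,q(v)\le2\lambda\kappa^2\|v\|^2q(v).$$

By the Courant–Fischer theorem, the $(k+1)$-st smallest eigenvalue of $q$ is at least $1/(2\lambda\kappa^2)$.

At a rejection, $\operatorname{dist}(\tilde g,N)\ge\alpha-3\sqrt d\,\delta\ge\alpha/2$. So $\det M$ is multiplied by

$$1+q(\tilde g)\ge\frac{\alpha^2}{8\lambda\kappa^2}\ge\lambda^{-1/2}.$$

On the other hand, the stored matrices have norm at most $2L\bar R$ and span a space of dimension at most $n=s(s+1)$. Thus

$$\det(M/\lambda)\le(1+4TL^2\bar R^2/\lambda)^n\le\lambda^{-2n}.$$

Since $\lambda<1$, there are at most $4n$ rejections, and each costs at most $s$ additional values. □

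### A.4 Proof of Proposition 2

Constants $C$ in this proof do not depend on $\delta$ or on the instance. Let $\mathcal H_1$ be a $\delta$-net of the given set in operator norm, with $|\mathcal H_1|\le C\delta^{-D}$. Let $\Lambda$ be a maximal $\delta$-separated subset of the ball of radius $L$ in $\mathbb R^d$.

For $h\in\mathcal H_1$, let $N_h(x)$ be spanned by right singular vectors for the $k$ smallest singular values of the map $v\mapsto h(v\bar x^\top)$. Choose $h^*\in\mathcal H_1$ within $\delta$ of $\Pi$.

For $v=A\bar x_t\in\mathcal T$, we have $\|v\|^2=\langle A,\Pi(v\bar x_t^\top)\rangle_F$, so $\|\Pi(v\bar x_t^\top)\|_F\ge\|v\|/\kappa$. For small $\delta$, the $(k+1)$-st smallest singular value associated with $h^*$ is therefore at least $1/(2\kappa)$. Also $\|h^*(g_t\bar x_t^\top)\|_F\le(1+L\bar R)\delta$. Hence

$$\operatorname{dist}(g_t,N_{h^*}(x_t))\le c_0\delta,\qquad c_0=2\kappa(1+L\bar R).$$

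**The procedure.** Put $m=D+kT$ and $\gamma=1/(m+2)$. Round $t$ starts with the *candidates*

$$\{(h,v)\in\mathcal H_t\times\Lambda:\ \operatorname{dist}(v,N_h(x_t))\le(c_0+1)\delta\}.$$

By volume comparison, there are at most $C\delta^{-k}|\mathcal H_t|$ of them.

The procedure repeatedly probes a fresh uniform unit vector $u$. It discards every candidate for which $\langle v,u\rangle$ differs from the result by more than $2\delta$. A probe is *productive* if at most a fraction $\delta^{1-\gamma}$ of the current candidates survives it.

The round ends at the first unproductive probe. The procedure returns a surviving $v$ such that more than half of the surviving pairs $(h',v')$ have $\|v'-v\|\le2\varepsilon/3$, or zero if there is none. The projectors occurring in surviving pairs form $\mathcal H_{t+1}$.

**The number of queries.** The pair consisting of $h^*$ and a point of $\Lambda$ nearest to $g_t$ is a candidate, and it is never discarded. After $r$ productive probes in total, it follows that

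$$1\le C\delta^{-D}\,(C\delta^{-k})^T\,\delta^{(1-\gamma)r}.$$

If $r\ge m+1$, the right side is at most $C^{T+1}\delta^\gamma$, which is less than one for small $\delta$. Thus $r\le m$. Adding one unproductive probe and one base value per round gives $(k+2)T+D$ values.

**Accuracy.** Call a candidate *far* if $\|v-g_t\|>\varepsilon/3$. It survives a probe only if $|\langle v-g_t,u\rangle|\le3\delta$, which has probability at most $9\sqrt d\,\delta/\varepsilon$ by (5). By Markov's inequality, except with probability $27\sqrt d\,\delta^\gamma/\varepsilon$, the far survivors make up less than a fraction $\delta^{1-\gamma}/3$ of the candidates present before the probe.

For small $\delta$, this holds for all of the at most $m+T$ probes with probability at least $1-\rho$. On that event, more than two thirds of the survivors of each unproductive probe are not far. A point $v$ with the required property then exists. Any such point is within $2\varepsilon/3$ of a candidate that is not far, and hence within $\varepsilon$ of $g_t$. □

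### A.5 Proof of Theorem 2: Upper Bounds

Coordinate differences use $(d+1)T$ values, so we may assume $k<d$. Every simulator stops querying when its budget is exhausted.

In round $t$, replace $\theta_t$ by $x_t=\tau_t\theta_t$, where $\tau_t$ is a fresh uniform variable on $[1-\varepsilon/(LR),1]$. This changes the gradient by at most $\varepsilon$. By Lemma 2, applied with $\rho/T$, any fixed space that is $(k,\kappa)$-regular at the origin is $(k,\kappa')$-regular at all $x_t$ with probability at least $1-\rho$. We run Propositions 1 and 2 with this $\kappa'$.

**Affine, reductive and translation groups.** By (1), the second condition in (2) holds for every subspace $\mathfrak h\subseteq\mathfrak g$. For affine groups, apply Proposition 1 with $\mathfrak h=\mathfrak g$ and $S_t=\mathbb R^d$. For reductive groups, apply Proposition 2 and Lemma 3. For translations, apply Proposition 2 to a $(d-k)$-dimensional space of constant fields in $\mathfrak g$. Such spaces form a Grassmannian of dimension $k(d-k)$.

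**Isometries.** With $\Sigma$ and $\mathfrak w$ as in Appendix A.2, let

$$\mathfrak h=\{x\mapsto X(P_\Sigma x)+w:\ X\in\mathfrak w,\ w\in\Sigma^\perp\}.$$

Compressing a field of $\mathfrak g$ to $\Sigma$ does not increase its Frobenius norm. Hence $\mathfrak h$ is $(k,\kappa)$-regular at the origin, using the subspace $(\mathcal T\cap\Sigma)\oplus\Sigma^\perp$.

The space $\mathfrak h$ is determined by an orthonormal basis of $\Sigma$ and a reductive algebra in dimension at most $s$. By Lemma 3, its projector $\Pi$ lies in a known semialgebraic set of dimension at most $ds+9s^2\le10ds$.

For $x\in\Sigma$, we have $\Pi(\nabla\ell_t(x)\bar x^\top)=0$. Comparing $x_t$ with $P_\Sigma x_t$ gives

$$\|\Pi(g_t\bar x_t^\top)\|_F\le L(\bar R+1)\operatorname{dist}(x_t,\Sigma).\tag{7}$$

Let $\delta<\varepsilon$ be a tolerance allowed by Proposition 2. In each round, first run the update of Lemma 4 with $\zeta=\delta/(LR(\bar R+1))$. Then run Proposition 2 and project its estimate onto $S_t$.

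All answers lie in the current subspace, so a span client gives $x_t\in S_{t-1}$, as Lemma 4 requires. Then $\operatorname{dist}(x_t,\Sigma)\le R\zeta$, and (7) verifies the second condition in (2). The total cost is

$$T+ds+(k+2)T+10ds=(k+3)T+11ds.$$

Using Proposition 1 in place of Proposition 2 costs $(k+3)T+ds+4s^2(s+1)$, which proves Remark 2.

In all cases the error is at most $3\varepsilon$ with probability at least $1-3\rho$. Rescaling $\varepsilon$ and $\rho$ does not change the query counts. □

### A.6 Proof of Theorem 2: Lower Bounds

Each family below is indexed by a parameter $Z$ in a cube of dimension $D$, and its losses are semialgebraic jointly in $Z$ and $\theta$. The client has the form $\theta_t=\sum_{j<t}c_{tj}\hat g_j$, with coefficients independent of $Z$. When the answers are exact, $Z$ is a fixed linear function of them. Unused rounds have the zero loss.

**Such a family forces $Q_{\mathcal C}\ge D$.** By compactness, $R$, $L$ and $\kappa$ can be chosen uniformly in $Z$, with the exact trajectories inside the ball of radius $R-1$. The client replaces any request of norm greater than $R$ by zero.

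If all answers are $\varepsilon$-accurate and $\varepsilon$ is small, induction on $t$ shows that they are within $C\varepsilon$ of the answers along the exact trajectory. They then determine $Z$ within $C'\varepsilon$. The requests depend only on the simulator's own answers, so they reveal nothing further about $Z$. If $Q<D$, Lemma 5, averaged over the simulator's random seed, shows that the success probability for uniform $Z$ is $O(\varepsilon)$. This is below $2/3$ for small $\varepsilon$.

Below, $J$ denotes the symmetric tridiagonal matrix of the appropriate size with diagonal entries $3$ and off-diagonal entries $1$. It is positive definite, and $e_1,Je_1,\dots,J^{j-1}e_1$ span the first $j$ coordinates. For a matrix $Z$ of norm less than one, we use the orthogonal matrix

$$O_Z=\begin{pmatrix}(I-Z^\top Z)^{1/2}&-Z^\top\\Z&(I-ZZ^\top)^{1/2}\end{pmatrix}.$$

**The term $kT$.** Let $\ell_t$ be a linear function of the first $k$ coordinates, with unknown coefficients in $[0,1]^k$. Translations of the remaining coordinates preserve all losses, and $D=kT$. This bound applies to every class. It also settles $d=1$, so assume $d\ge2$ from now on.

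**Translations.** Let $n=\min\{k,T,\lfloor d/2\rfloor\}$ and $Z\in[0,1]^{(d-n)\times n}$. For $t\le n$, take $\ell_t(\theta)=\langle(e_t,Ze_t),\theta\rangle$, and request all gradients at the origin. Translations orthogonal to these $n$ vectors preserve the losses. We obtain $D=n(d-n)=\Omega(d\min\{k,T\})$.

**Isometries.** Choose the largest $n$ such that $2n\le k$ and $p=n(n+1)/2$ satisfies $3p\le T$ and $4p\le d$. If no $n\ge1$ qualifies, then $\min\{k^2,T,d\}\le3$, and the preceding family suffices.

Let $Z\in[0,1/d]^{(d-n-p)\times p}$, and let $U$ consist of the first $p$ columns of $O_Z$. Identify $\mathbb R^p$ isometrically with the symmetric $n\times n$ matrices. For $\theta=(x,y)\in\mathbb R^n\times\mathbb R^{d-n}$, put

$$b=e_1+x,\qquad M=J+U^\top y.$$

The group $\mathrm O(n)$ acts isometrically by $(b,M)\mapsto(Ob,OMO^\top)$, leaving the component of $y$ orthogonal to the range of $U$ fixed. Add the translations of that component. Only the identity of $\mathrm O(n)$ fixes $(e_1,J)$, because the vectors $J^je_1$ span $\mathbb R^n$. The orbit of the origin therefore has codimension $n+p-n(n-1)/2=2n$.

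The functions $\|b\|^2/2$ and $b^\top Mb/2$ are invariant. The first has gradient $(e_1,0)$ at the origin. The second has gradient

$$\big(Jb,\ \tfrac12U(bb^\top)\big)\quad\text{at }(b-e_1,0).$$

Once $(b,0)$ is in its span, the client requests the two points $(\pm b-e_1,0)$. Half the difference of the gradients is $(Jb,0)$. After $2n-1$ rounds, the span contains $\mathbb R^n\times\{0\}$, with coefficients independent of $Z$.

The client then uses $p$ further rounds with $b=e_i+e_j$ for $i\le j$. The corresponding matrices $bb^\top$ span $\mathbb R^p$, so these gradients determine $U$, and hence $Z$. This takes at most $3p$ rounds and gives

$$D=(d-n-p)p=\Omega(d\min\{k^2,T,d\}).$$

**Reductive groups.** Let $n=\min\{T,\lfloor d/2\rfloor\}$ and $Z\in[0,1/d]^{(d-n)\times n}$. Take the single loss

$$\ell(\theta)=h(O_Z^\top\theta),\qquad h(w)=\tfrac12w^\top Jw+w_1.$$

Its level sets are ellipsoids with a nonzero center. A compact, and hence reductive, affine group acts transitively on each, so the orbit of the origin has codimension one.

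The client $\theta_{t+1}=\hat g_t$ has exact gradients $O_Z(e_1+Je_1+\dots+J^{t-1}e_1)$. The first $n$ of these determine the first $n$ columns of $O_Z$. Thus $D=n(d-n)=\Omega(d\min\{T,d\})$.

**Affine groups.** If $d<7$ or $T<2d$, the reductive family suffices. Otherwise let $n=\lfloor(d-1)/6\rfloor$ and $m=3n$. Use coordinates $w_1,\dots,w_{2m},z$, and let translations act on any remaining coordinates. Write $x_i=w_{2i}$ and $y_i=w_{2i-1}$. Fix a set $E\subseteq[n]^2$ of size $\min\{n^2,T-2m\}$, and take

$$\ell=z+w_1+\sum_{i<2m}w_iw_{i+1}+C(x),\qquad C(x)=\sum_{(i,j)\in E}\sum_{l=1}^nZ_{ijl}\,x_ix_{n+j}x_{2n+l},$$

with $Z_{ijl}\in[0,1]$. The quadratic term equals $x^\top By$ for an invertible bidiagonal matrix $B$.

For $u,v\in\mathbb R^m$, define an affine vector field by

$$\dot x=u,\qquad\dot y=v-\tfrac12B^{-1}\nabla^2C(u)\,x,\qquad\dot z=-\dot y_1-u^\top By-x^\top Bv.$$

Since $\langle\nabla C(x),u\rangle=\frac12x^\top\nabla^2C(u)x$ for a cubic form, this field annihilates $\ell$. As $u$ and $v$ are arbitrary, the orbit of the origin has codimension one.

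The gradient at the origin is $v_1=e_1+e_z$. Set $v_0=0$ and

$$v_{j+1}=\nabla\ell(v_j)-v_1-v_{j-1},\qquad j<2m.$$

The gradient of $C$ vanishes whenever $x$ has at most one nonzero coordinate. Induction therefore gives $v_j=e_j$ for even $j$ and $v_j=e_j\pm e_z$ for odd $j$.

After these $2m$ rounds, the client requests $v_{2i}+v_{2(n+j)}$ for each $(i,j)\in E$. The derivative in $x_{2n+l}$ at this point equals $Z_{ijl}$. Thus $D=n|E|=\Omega(d\min\{T,d^2\})$.

**Smooth actions.** Any function $z+h(x)$ on $\mathbb R^{d-1}\times\mathbb R$, with $h$ smooth, is invariant under the action

$$u\cdot(x,z)=(x+u,\ z+h(x)-h(x+u)),$$

whose orbits have codimension one. Take $h(x)=x_1+\sum_{j=2}^{d-1}x_jp_j(x_1)$, where $p_j$ is the polynomial of degree less than $T$ with $p_j(0)=0$ and $p_j(t)=Z_{tj}\in[0,1]$ for $1\le t<T$. The first gradient is $e_1+e_z$, and the gradient at $t(e_1+e_z)$ contains the $t$-th row of $Z$. Hence $D=(d-2)(T-1)$. Together with the first two families, this gives $\Omega(dT)$.

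For each class we have shown both $Q_{\mathcal C}\ge kT$ and $Q_{\mathcal C}=\Omega(\min\{dT,\Gamma_{\mathcal C}\})$. These imply the lower bound in (3). □

### A.7 Proof of Corollary 1

Consider a method with $T$ steps whose iterates are fixed linear combinations of earlier sample gradients. By the Lipschitz assumption and the bound at the origin, its iterates and gradients are bounded by known deterministic constants. Assumption 1 therefore holds after enlarging $L$ and $R$.

Run the method on the same samples with simulated gradients. If all answers are $\varepsilon$-accurate, induction shows that its iterates are within $C_T\varepsilon$ of the exact iterates. The query count in Theorem 2 depends neither on $\varepsilon$ nor on the failure probability. So the number of values in (4) reproduces the exact run to any prescribed accuracy with probability at least $5/6$.

For the first target, SGD with step size $\eta\le1/L$ satisfies

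$$\mathbb E[f(\theta_{t+1})-\inf f]\le(1-\eta\nu)\,\mathbb E[f(\theta_t)-\inf f]+\tfrac12L\eta^2\sigma^2.$$

Take $\eta=\nu\epsilon_0/(12L(\sigma^2+\nu\epsilon_0))$. The expected gap is then at most $\epsilon_0/12$ after the stated number of steps.

For the second target, use Nesterov's method, whose gap after $T$ steps is at most $2\Delta\exp(-T\sqrt{\nu/L})$ (Nesterov, 2004). For the third, use SGD with a uniformly random output iterate, for which $\mathbb E\|\nabla f\|^2=O(L\Delta/T+\sigma\sqrt{L\Delta/T})$ (Ghadimi & Lan, 2013).

In each case, Markov's inequality shows that the exact run reaches half the target error with probability at least $5/6$. Choosing $\varepsilon$ small enough and taking a union bound completes the proof. □
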